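\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pa}{\operatorname{pa}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Exchange Rate between Data and Domain Expertise\\ in Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal discovery draws on two resources: observational samples, and answers from someone who knows the domain. Wadhwa and Dong proposed measuring the second in units of the first, and did so by comparing upper bounds for one algorithm. In this paper, we determine the minimax trade-off over all algorithms. For $N$ variables with $\ell$ values each, and a sufficiently small but subexponential lower bound on the strength of dependencies, $\ell^{(6/7+o(1))N}$ samples are necessary and sufficient without an expert. Multiplying this exponent by $\beta$ takes $2^{(h(\beta)+o(1))N}$ queries to a conditional independence oracle, where $\beta>1/2$ and $h$ is the binary entropy. If arbitrary yes/no questions are allowed, it takes $(I(\beta)+o(1))N^2$ questions, for an explicit function $I$. In both cases, choosing the questions after seeing the data does not improve the rate. We also give nearly matching bounds for sparsity priors, known causal directions, and bounded in-degree. The lower bounds come from one construction, which makes a sample uninformative about exponentially many causal structures at once.
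\end{abstract}

\section{Introduction}

Causal structure can be read from conditional independencies, but an independence with a large conditioning set is expensive to test. Practitioners make up for missing data by consulting experts and running experiments. To divide a budget between these options, one must know how many samples an answer replaces.

Wadhwa and Dong~\cite{WD} made this question precise. They modeled expertise as a \emph{partial conditional independence (CI) oracle}, which reveals the outcomes of some tests. They bounded the sample complexity of the Inferred Causation (IC) algorithm with and without the oracle, and took the difference as its value. Their motivation was an analyst who already holds observational data and must decide what to ask next.

A difference of upper bounds leaves the true value undetermined. The lower bound for a single test does not determine it either. Deciding one test whose conditioning set takes $M$ values needs about $M^{6/7}$ samples~\cite{CDKS}, but samples begin to coincide on that set once there are $\sqrt M$ of them. A sample too small to decide any large test might therefore still produce a short list of candidates, which an expert could settle cheaply. We show that, in the worst case, it cannot.

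Our contributions are the following. Here $N$ is the number of variables, $\ell$ is their alphabet size, and the margin of dependence may be inverse polynomial in $N$.
\begin{itemize}
\item We take any family from a broad class of dense graphs whose independencies need at least $k$ conditioning variables. For almost all its members, we construct strongly faithful random distributions such that $\ell^{6k/7}/\mathrm{poly}(N)$ samples have essentially the same law for every member (Theorem~\ref{th:blind}).
\item We determine the value of any partial CI oracle, together with any budget of further adaptive queries (Theorem~\ref{th:ci}). Up to a constant factor in queries and a polynomial factor in samples, it is optimal to ask about the largest conditioning sets without looking at the data. Theorem~\ref{th:sparse} gives the trade-off for bounded in-degree.
\item We determine the value of expertise of \emph{any} form, measured in bits (Theorem~\ref{th:bits} and Corollary~\ref{cor:curves}). An expert who supplies $o(N^2)$ bits does not change the exponent of the sample complexity. Halving the exponent takes about $64\%$ of the $N^2/2$ bits needed to write down the graph.
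\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:theory} proves the theorems. Section~\ref{sec:rates} evaluates the resulting rates, and Section~\ref{sec:closing} concludes.

\section{Related Work}\label{sec:related}

Canonne, Diakonikolas, Kane and Stewart~\cite{CDKS} found the sample complexity of a single CI test. We use their tester and two ideas from their lower bound: matching three moments along a line of distributions, and adding heavy bins as noise. Their hard instances concern one conditioning set and need not be faithful to a graph. Ours must satisfy all the independencies of a graph exactly, violate every other one by a margin, and conceal which graph this is.

For structure learning, Ghoshal and Honorio~\cite{GH} gave general information-theoretic lower bounds. Gao, Wang and Aragam~\cite{GWA} showed that optimal CI testing determines the optimal rate for learning poly-forests, where conditioning on one variable suffices. Neither work involves an expert. For general graphs, the bound in~\cite[Corollary 1]{WD} grows as $(1+\ell^{3/8})^N$. For $\ell=2$ this is about $2.30^N$, whereas we find the true growth to be about $1.81^N$. For $\ell\ge3$ their expression falls below our lower bound. It must therefore be read together with the hypothesis of their Lemma 1, that the samples outnumber the values of the conditioning set.

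With an oracle and no data, Mokhtarian et al.~\cite{MAGK} showed that in-degree $d$ requires $\Omega(N^2+Nd2^d)$ queries and that $O(N^2+Nd^22^d)$ suffice. See~\cite{ZSU,FZU} for bounds in terms of clique sizes. We borrow their hard graphs, cliques with one edge removed, and our algorithm for sparse graphs is a variant of the recursive elimination in~\cite{MAGK}. What can be learned from tests of bounded order is characterized in~\cite{WL,Koc}. These works do not limit what other uses of a sample could reveal.

The benefit of background knowledge has been measured empirically~\cite{CGK}, including knowledge requested during learning~\cite{KC}. Theoretical work has used imperfect advice to order tests~\cite{G2G} or to reduce the number of interventions~\cite{CGB}. We know of no earlier matching bounds for a learner who has both samples and an expert.

\subsection{Notation}

Logarithms are in base $2$, and $h$ is the binary entropy. The variables $X_v$, $v\in V=\{1,\dots,N\}$, take values in $\Z_\ell$. We fix $\ell\ge2$ and assume $N\ge2$. We write $x_C$ for the restriction of $x$ to $C\subseteq V$, and $|\mu|$ for the total mass of a measure. For a $2\times2$ matrix $A$, let $\|A\|$ and $\rho(A)$ be its larger and smaller singular values, so that $\rho(A)\|A\|=|\det A|$.

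\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Causal models}

A \emph{test} is a pair $t=(\{i,j\},C)$ with $i\ne j$ and $C\subseteq V\setminus\{i,j\}$. It asks whether $X_i\indep X_j\mid X_C$, and its \emph{order} is $|C|$. Let $T$ be the set of all tests.

A distribution is \emph{compatible} with a directed acyclic graph (DAG) $G$ if it factorizes as $\prod_vP(x_v\mid x_{\pa(v)})$. An interior vertex of a path is a \emph{collider} if both its edges on the path point into it. The test $t$ is \emph{d-connected} in $G$ if some path between $i$ and $j$ has no non-collider in $C$, and each of its colliders is in $C$ or has a descendant there. Otherwise $t$ is \emph{d-separated}. Two DAGs are \emph{equivalent} if they d-separate the same tests. We use the following standard facts.

\begin{proposition}[\cite{Pearl,LDLL}]\label{prop:standard}
\leavevmode
\begin{enumerate}
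\item[(a)] In a compatible distribution, d-separation implies independence. In any topological order, $\pa(v)$ d-separates $v$ from its other predecessors.
\item[(b)] DAGs are equivalent exactly when they have the same skeleton and v-structures. The skeleton and one separating set for each non-adjacent pair determine the equivalence class.
\item[(c)] Restrict $G$ to $\{i,j\}\cup C$ and its ancestors, join vertices with a common child, and drop directions. The test $(\{i,j\},C)$ is d-connected exactly when this \emph{moral graph} has a path from $i$ to $j$ that avoids $C$.
\end{enumerate}
\end{proposition}

The next definition combines the stability and minimum dependence assumptions of~\cite{WD}.

\begin{definition}[$\eps$-stability]
Let $\Delta_t(P)$ be the total variation distance from the law of $(X_i,X_j,X_C)$ to the set of laws with $X_i\indep X_j\mid X_C$. We call $P$ \textbf{$\eps$-stable} for $G$ if it is compatible with $G$ and $\Delta_t(P)>\eps$ for every d-connected test $t$.
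\end{definition}

\begin{definition}[Learners]
A \textbf{learner} receives $m$ independent samples from $P$, consults an expert, and outputs an equivalence class. It may be randomized, and each question may depend on the sample and on earlier answers. Its \textbf{confidence} on a class $\mc G$ of DAGs is the infimum, over $G\in\mc G$ and all $P$ that are $\eps$-stable for $G$, of the probability that it outputs the class of $G$.
\end{definition}

\subsection{Conditional independence testers}

Define
\[
\Phi(M,\eps)=\max\left\{\frac{M^{1/2}}{\eps^2},\ \min\left\{\frac{M^{7/8}}{\eps},\frac{M^{6/7}}{\eps^{8/7}}\right\}\right\}.
\]
When $\eps\ge M^{-3/8}$, this equals the inner minimum.

\begin{proposition}[{\cite[Theorem 1.3]{CDKS}}]\label{prop:tester}
For a test $t$ of order at most $k$, one can distinguish $\Delta_t(P)=0$ from $\Delta_t(P)>\eps$ with probability at least $2/3$, using $O(\Phi(\ell^k,\eps))$ samples.
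\end{proposition}

\subsection{Family-wise error rates}

There are at most $N^{k+2}$ tests of order at most $k$. Split the sample into batches, run every such test on every batch, and take majorities. Hoeffding's inequality and a union bound give the following standard consequence.

\begin{proposition}\label{prop:all}
If $P$ is $\eps$-stable, then with probability at least $1-\alpha$ all tests of order at most $k$ can be answered correctly from
\[
m_k^+=O\big(\Phi(\ell^k,\eps)\,[(k+2)\log N+\log(1/\alpha)]\big)\quad\text{samples.}
\]
\end{proposition}

\section{Sample Complexity with and without an Expert}\label{sec:theory}

We first show that a sample somewhat smaller than $m_k^+$ can be uninformative about all tests of order $k$ and above. We then deduce the value of expertise. We work with the following graphs.

\begin{definition}[Dense DAGs]
Let $g\ge2$. A DAG is \textbf{$(k,g)$-dense} if its vertex set is a union of at most $g$ cliques, and it has a topological order in which every vertex either has at least $k$ parents or has all its predecessors as parents.
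\end{definition}

Fix $g$ and put $w=8g^2$. Below, $K$ denotes a positive constant that depends only on $\ell$ and $g$ and may change from line to line.

Our distributions are sums of many small tables, placed around the points of a linear code. A large parent set identifies which table a sample came from, so compatibility can be checked one table at a time. A conditioning set that confuses two codewords mixes tables, which creates dependence. A set that distinguishes all codewords exposes the dependence inside the tables. The graph affects a table only through its moments of degree four and higher.

\subsection{Small witnesses of dependence}

A \emph{connector} with ends $i\neq j$ is a DAG made of a path between $i$ and $j$, called the \emph{spine}, and one directed path out of each collider of the spine, called its \emph{tail}. Tails may have length zero. They are disjoint from one another and meet the spine only at their first vertices. Their last vertices are the \emph{tips}. A connector \emph{witnesses} $(\{i,j\},C)$ if its vertices in $C$ are exactly its tips. Such subgraphs go back to Geiger and Pearl~\cite{GP}; we need a bound on their size.

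\begin{lemma}\label{lem:connector}
If the vertex set of $G$ is a union of at most $g$ cliques, then every d-connected test is witnessed by a connector $H\subseteq G$ with at most $w$ vertices.
\end{lemma}

\begin{proof}
Take a shortest path as in Proposition~\ref{prop:standard}(c). It has no chords, so it has at most two vertices in each clique. For each of its edges that is not an edge of $G$, add a common child responsible for that edge. We now have at most $4g$ vertices. From each, add a shortest directed path to $\{i,j\}\cup C$. By minimality and acyclicity these paths have no chords, so each has at most $2g$ vertices. The resulting set $W$ has size at most $w$. By Proposition~\ref{prop:standard}(c), $i$ and $j$ are d-connected given $C\cap W$ in $G[W]$.

In $G[W]$, choose a d-connecting spine and, for each collider, a directed tail that meets $C$ exactly at its last vertex. Make the sum of all the lengths minimal.

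Suppose the tail of $v$ meets the spine again, first at $u$. Replace the part of the spine between $v$ and $u$ by this part of the tail. Then $v$ becomes a non-collider, and $v\notin C$. If $u$ is a collider of the new spine, give it the remainder of the tail. If it is an interior non-collider, it was one before. The sum of the lengths has decreased, a contradiction.

Suppose next that the tails of $v$ and $v'$ meet, and let $u$ be the first common vertex along the tail of $v$. Replace the spine between $v$ and $v'$ by $v\to\cdots\to u\leftarrow\cdots\leftarrow v'$, and give $u$ the remainder of one tail. The sum again decreases. Hence the spine and tails form a connector.
\end{proof}

We need dependence that cannot be canceled by adding other tables. Let
\[
\mc B=\{2\phi\psi^\top:\phi,\psi\in\{1,2\}^2\}.
\]
Call a random $2\times2$ matrix \emph{robust} if it takes each value in $\mc B$, and some nonsingular value, with positive probability.

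\begin{lemma}\label{lem:robust}
If $A$ is robust, there is $\kappa>0$ such that $\Pr[\rho(A+E)\ge\kappa]\ge\kappa$ for every fixed real $2\times2$ matrix $E$.
\end{lemma}

\begin{proof}
Let $\mc B'$ consist of $\mc B$ and the nonsingular value. The set $\mc B$ spans all $2\times2$ matrices and contains two distinct proportional matrices, so its affine hull is the whole space. Its members are singular. It follows that
\[
(y,f)\mapsto\max_{A\in\mc B'}|y\det A+f(A)|
\]
is a norm on the finite-dimensional space of pairs of a real number $y$ and an affine function $f$.

Now $\det(A+E)=\det A+f_E(A)$, where $f_E$ is affine and its linear coefficients are the entries of $E$, up to sign and order. By equivalence of norms, some $A\in\mc B'$ has $|\det(A+E)|\ge\kappa'(1+\|E\|)$, with $\kappa'>0$ independent of $E$. Divide by $\|A+E\|=O(1+\|E\|)$.
\end{proof}

A \emph{table} on $W\subseteq V$ is a positive function on $\{0,1\}^W$. We call it compatible with a graph, or a product, if its normalization is. For a connector $H$ with vertex set $W$, let $A_H(p)$ be the matrix indexed by $(x_i,x_j)$ that results from setting the tips to $0$ and summing out all other vertices.

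\begin{lemma}\label{lem:tables}
For every connector $H$ there are finitely supported laws $\nu_H^0$ and $\nu_H^1$ on tables such that:
\begin{enumerate}
\item[(a)] tables from $\nu_H^0$ are products, and tables from $\nu_H^1$ are compatible with $H$;
\item[(b)] every polynomial of degree at most three in the entries has the same mean under both laws;
\item[(c)] $A_H(p)$ is robust when $p\sim\nu_H^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ equal $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. It has the same first three moments as a uniform sign. Suppose a table is affine in each of several independent uniform signs separately. Replacing these signs, one at a time, by independent copies of $\xi$ then preserves all the means in (b).

Put $\chi_v=(-1)^{x_v}$ and $\delta=1/5$. For each collider $v$, let a uniform sign $e_v$ select one of its two incoming edges, and delete the other. This leaves a forest $H_e$ in which every vertex has at most one parent. Give each edge of $H$ a further independent uniform sign $\sigma_{uv}$, and set
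\[
p=\prod_{(u,v)\in H_e}\big(1+\delta\sigma_{uv}(\chi_u+\chi_v)+\delta^2\chi_u\chi_v\big).
\]
Each factor equals $(1+\delta\sigma_{uv}\chi_u)(1+\delta\sigma_{uv}\chi_v)$, so $p$ is a product. Call its law $\tilde\nu^0$. We obtain $\tilde\nu^1$ by two replacements.

First, replace every $\sigma_{uv}$ by a copy of $\xi$. The factors remain positive. Summing from the leaves to the roots shows that $p$ is compatible with $H_e$, and hence with $H$.

Second, consider the event that all $\sigma_{uv}$ are now zero, which is independent of $e$. On this event $p=\prod_vf_v$, where
\[
f_v=\begin{cases}
1&\text{if $v$ has no parent in $H$},\\
1+\delta^2\chi_v\chi_u&\text{if $v$ has one parent $u$},\\
1+\frac{\delta^2}{2}\chi_v\big((1+e_v)\chi_u+(1-e_v)\chi_{u'}\big)&\text{if $v$ has parents $u,u'$}.
\end{cases}
\]
On this event, replace every $e_v$ in this formula by a copy of $\xi$. Each $f_v$ remains positive and sums to $2$ over $x_v$, so $p$ is still compatible with $H$.

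With positive probability, all $\sigma_{uv}$ and all $e_v$ vanish. We claim that $A_H(p)$ is then nonsingular. Summing along a tail of length $r\ge0$ out of $v$, with its tip set to $0$, gives a positive multiple of $1+\delta^{2r}\chi_v$. Multiplying by $f_v$ and summing over $x_v$ gives a positive multiple of $1+\theta(\chi_u+\chi_{u'})$, where $\theta=\delta^{2r+2}/2$. As a matrix in $(x_u,x_{u'})$, the latter has determinant $-4\theta^2\ne0$. Each spine edge that does not enter a collider contributes the matrix $1+\delta^2\chi_u\chi_v$, which has determinant $4\delta^2$. Up to a positive scalar, $A_H(p)$ is the product of these matrices along the spine. This proves the claim.

Finally, for each of $\tilde\nu^0$ and $\tilde\nu^1$, take the equal mixture with the law of the product table $\mathrm{const}\cdot\phi(x_i)\psi(x_j)$. Here $\phi,\psi$ are independent and uniform on $\{1,2\}^2$, and the constant makes $A_H(p)=2\phi\psi^\top$. The two mixtures satisfy (a)--(c).
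\end{proof}

Up to relabeling, there are finitely many connectors with at most $w$ vertices. For these, we may therefore assume that all table entries are at most $K$, and use a single $\kappa$ in Lemma~\ref{lem:robust}.

\subsection{Causal structures that a sample cannot tell apart}

Let $c=c(\ell,g)$ be a sufficiently large constant. Call $(k,\eps)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
k\le N\qquad\text{and}\qquad\ell^{-3k/8}\le\eps\le N^{-c},
\end{equation}
and put
\[
m_k^-=N^{-c}\,\Phi(\ell^k,\eps).
\]
For fixed $\alpha$, the ratio $m_k^+/m_k^-$ is polynomial in $N$.

Fix an admissible pair, and set
\begin{gather*}
J=N^{w+7},\qquad\gamma=\frac1{2J^2N^8},\qquad\eta=N\eps,\qquad\lambda=Nm_k^-,\\
n=k-\lceil(4w+19)\log N\rceil,\qquad L=\ell^n.
\end{gather*}
Condition~\eqref{eq:admissible} gives $\ell^N\ge\ell^k\ge N^{8c/3}$. By taking $c$ large, we may thus assume that $N$ exceeds any given constant, that $\eta\le\gamma$, and that $L\ge\ell^wN^2$. Also $L\ge\ell^kN^{-K}$.

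\paragraph{Cells.} A \emph{cell} has a \emph{center} in $\Z_\ell^V$ and a \emph{window} $W\subseteq V$. Its support is the set of points that agree with the center outside $W$ and lie in $\{0,1\}$ on $W$. A table on $W$ defines a measure on this support.

Cells are grouped in \emph{blocks}. We use one matrix $\Gamma\in\Z_\ell^{N\times n}$, and a shift $y\in\Z_\ell^V$ for each block. The cell with index $u$ in that block has center $y+\Gamma u$. Let $U_s=\Z_\ell^s\times\{0\}^{n-s}$. The cells are as follows.
\begin{itemize}
\item For each pair $\{i,j\}$ and each level $s\in\{0,\dots,n\}$, there are $N^4$ \emph{background blocks}. Each has window $\{i,j\}$ and one cell for every $u\in U_s$.
\item For each connector $H$ on at most $w$ vertices of $V$, there is one \emph{signal block}. Its window is the vertex set of $H$, and it has one cell for every $u\in U_n$.
\item One further cell, the \emph{atom}, has center $0$ and empty window.
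\end{itemize}
There are at most $N^7+KN^w\le J$ blocks. A set $B\subseteq V$ \emph{identifies cells} if the supports of distinct cells have disjoint projections to $B$.

\begin{lemma}\label{lem:code}
For every family $\mc H$ of DAGs on $V$, one can choose $\Gamma$, the shifts, and $\mc H'\subseteq\mc H$ with $|\mc H'|\ge(1-N^{-2})|\mc H|$ such that:
\begin{enumerate}
\item[(a)] in every $G\in\mc H'$, every parent set of size at least $k$ identifies cells;
\item[(b)] for each pair and level, the $N^4$ shifts take every value on every set of $s_0=\lceil\log_\ell N^2\rceil$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Gilbert--Varshamov argument. Choose $\Gamma$ and the shifts independently and uniformly, and fix $B$ of size $k$. It identifies cells if the centers of any two cells differ in more than $2w$ coordinates of $B$. At most $(N\ell)^{2w}$ vectors in $\Z_\ell^B$ have Hamming weight at most $2w$.

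For two different blocks, or a block and the atom, the difference of the shifts is uniform. So some two of their centers are too close with probability at most $\ell^{n-k}(N\ell)^{2w}$.

Within a block, a failure requires $u\ne0$ such that $(\Gamma u)_B$ has weight at most $2w$. Taking a multiple of $u$ does not increase this weight, so we may assume that $u$ has prime order $\pi\mid\ell$. There are fewer than $\pi^n$ such vectors, and for each one $(\Gamma u)_B$ is uniform on a set of size $\pi^k$.

Altogether, $B$ fails with probability at most
\[
(J^2+\ell)(N\ell)^{2w}2^{n-k}\le KN^{-5}\le N^{-4}.
\]
A superset of a set that identifies cells also does. Hence each $G$ violates (a) with probability at most $N^{-3}$. By Markov's inequality, more than an $N^{-2}$ fraction of $\mc H$ does so with probability at most $1/N$.

Since $\ell^{s_0}\le\ell N^2$, property (b) fails with probability at most $N^3\cdot2^N\cdot\ell N^2e^{-N^2/\ell}$. The two failure probabilities sum to less than one.
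\end{proof}

\paragraph{Weights.} Fix such a choice for a family $\mc H$ of $(k,g)$-dense DAGs. For $G\in\mc H'$, let $\mu_G$ be the sum of the following measures, drawn independently for all cells.
\begin{itemize}
\item The atom has mass $1$.
\item A background cell of level $s$ has the table $\gamma\ell^{-s}\phi\psi^\top$, with $\phi,\psi$ independent and uniform on $\{1,2\}^2$.
\item With probability $\vartheta=\min\{1/2,\gamma\lambda/L\}$, a signal cell is \emph{heavy} and has the constant table $1/\lambda$. Otherwise it has the table $(\eta/L)p$. Here $p\sim\nu_H^1$ if its connector $H$ is a subgraph of $G$, and $p\sim\nu_H^0$ if not.
\end{itemize}
Let $P_G=\mu_G/|\mu_G|$.

\begin{lemma}\label{lem:stable}
With probability at least $1-N^{-3}$, the distribution $P_G$ is $\eps$-stable for $G$.
\end{lemma}

\begin{proof}
\emph{Compatibility.} Take the topological order in the definition of density. By the chain rule, it suffices to show that each $X_v$ is independent of its other predecessors given $X_{\pa(v)}$. This is vacuous if all predecessors are parents. Otherwise $\pa(v)$ identifies cells, so conditioning on $X_{\pa(v)}$ restricts $\mu_G$ to one cell. The measure of every cell is compatible with a subgraph of $G$, and so has the required independence.

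\emph{Dependence.} Each block has expected mass at most $K\gamma$. Except with probability $KN^{-4}$, the cells other than the atom therefore have total mass at most
\begin{equation}\label{eq:mass}
\gamma JN^4=\sqrt{\gamma/2}.
\end{equation}
In that case $|\mu_G|\le2$.

Fix a d-connected test $t=(\{i,j\},C)$. For $z\in\Z_\ell^C$, let $\mu[z]$ be the $2\times2$ matrix of masses of the events $\{X_i=x_i,X_j=x_j,X_C=z\}$, with $x_i,x_j\in\{0,1\}$. Put $D_t=\sum_z\rho(\mu[z])$. For a conditionally independent law, the corresponding matrices are singular. The entrywise $\ell_1$ distance from a matrix $A$ to a singular matrix is at least $\rho(A)$. Hence
\begin{equation}\label{eq:D}
\Delta_t(P_G)\ge D_t/(2|\mu_G|).
\end{equation}
We bound $D_t$ in three cases.

\emph{Case 1: $|C|\le s_0$.} By Lemma~\ref{lem:code}(b), some level-$0$ cell with window $\{i,j\}$ has a center that vanishes on $C$. This cell and the atom make the diagonal entries of $\mu[0]$ at least $1$ and $\gamma$. Under~\eqref{eq:mass}, the product of the other two entries is at most $\gamma/2$, and $\|\mu[0]\|\le2$. Thus $D_t\ge\gamma/4$.

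\emph{Case 2: $|C|>s_0$ and $u\mapsto(\Gamma u)_C$ is not injective.} Let $s\ge1$ be the first level at which this map is not injective on $U_s$. Let $Z$ be the set of values taken on $C$ by the centers of the level-$s$ background cells with window $\{i,j\}$. Injectivity on $U_{s-1}$ gives $|Z|\ge\ell^{s-1}$, and Lemma~\ref{lem:code}(b) gives $|Z|\ge N^2$. The map has a nonzero kernel on $U_s$, so each $z\in Z$ comes from at least two of these cells.

Choose two such cells for each $z$, and condition on the tables of all unchosen cells. Then
\[
\mu[z]=\gamma\ell^{-s}(A_z+E_z),\qquad z\in Z.
\]
Here the $E_z$ are fixed, and the $A_z$ are independent copies of $\phi\psi^\top+\phi'\psi'^\top$. This matrix is robust, since it takes all values in $\mc B$ and the value $\left(\begin{smallmatrix}5&4\\4&5\end{smallmatrix}\right)$. We take $\kappa$ small enough to serve for it too. So, independently for each $z\in Z$, we have $\rho(\mu[z])\ge\kappa\gamma\ell^{-s}$ with probability at least $\kappa$.

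\emph{Case 3: $|C|>s_0$ and $u\mapsto(\Gamma u)_C$ is injective.} Let $H\subseteq G$ be a witness from Lemma~\ref{lem:connector}, with vertex set $W$. The centers in its signal block take $L$ values on $C$, and hence at least $L\ell^{-w}\ge N^2$ values on $C\setminus W$. Choose one cell for each of the latter values. Extend these values by zeros on the tips to obtain a set $Z\subseteq\Z_\ell^C$.

Condition on the tables of all unchosen cells. Each chosen cell contributes to exactly one matrix $\mu[z]$ with $z\in Z$. Unless the cell is heavy, it contributes $(\eta/L)A_H(p)$ with $p\sim\nu_H^1$. By Lemmas~\ref{lem:robust} and~\ref{lem:tables}(c), independently for each $z\in Z$, we have $\rho(\mu[z])\ge\kappa\eta/L$ with probability at least $\kappa/2$.

In Cases 2 and 3, a Chernoff bound shows that at least $\kappa|Z|/4$ of these events occur, except with probability $e^{-\kappa N^2/16}$. Since $\eta\le\gamma$, all three cases give $D_t\ge\eta/K$. By~\eqref{eq:D}, $\Delta_t(P_G)\ge N\eps/(4K)>\eps$. Over all tests, the failure probability is at most $KN^{-4}+N^22^Ne^{-\kappa N^2/16}\le N^{-3}$.
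\end{proof}

\begin{lemma}\label{lem:hide}
For each $m\le m_k^-$ there is a law $Q$, the same for all $G\in\mc H'$, with the following property. If one draws $P_G$ and then $m$ independent samples from it, the law of the sample is within $2N^{-3}$ of $Q$ in total variation.
\end{lemma}

\begin{proof}
We may assume $m\ge1$. For each cell and each point of its support, draw a Poisson count whose mean is $\lambda$ times the mass that the cell puts on the point. Different cells have independent count vectors, also after averaging over the tables. We compare with the reference experiment in which every signal block uses $\nu_H^0$.

Consider one signal cell with window $W$, and put $\zeta=\lambda\eta/L$. By~\eqref{eq:admissible}, $\Phi(\ell^k,\eps)$ equals its inner minimum. Since $L\ge\ell^kN^{-K}$,
\begin{equation}\label{eq:lambda}
\lambda\le N^{K-c}\min\{L^{7/8}/\eta,\ L^{6/7}/\eta^{8/7}\}.
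\end{equation}
In particular $\zeta\le1$. In multi-index notation, a count vector $\omega$ has probability
\[
\pi_a(\omega)=\frac1{\omega!}\Big(\vartheta e^{-2^{|W|}}+(1-\vartheta)\,\zeta^{|\omega|}\,\mathbb E_{p\sim\nu_H^a}\big[p^\omega e^{-\zeta|p|}\big]\Big)
\]
when the cell uses $\nu^a_H$, for $a\in\{0,1\}$. We claim that
\[
|\pi_1(\omega)-\pi_0(\omega)|\le K^{|\omega|+1}\zeta^4/\omega!.
\]
For $|\omega|\ge4$, this holds because the entries of $p$ are bounded. For $|\omega|\le3$, expand $e^{-\zeta|p|}$ to degree $3-|\omega|$. The polynomial terms cancel by Lemma~\ref{lem:tables}(b), and the remainder contributes at most $K\zeta^4$.

Since $\pi_0(\omega)\ge\vartheta e^{-2^w}/\omega!$, summing over $\omega$ gives $\chi^2(\pi_1\|\pi_0)\le K\zeta^8/\vartheta$. Relative entropy in nats is at most $\chi^2$, and it adds over the at most $JL$ signal cells. The relative entropy between the two experiments is thus at most
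\[
\frac{KJL\zeta^8}{\vartheta}\le KJ\left(\frac{2\lambda^8\eta^8}{L^7}+\frac{\lambda^7\eta^8}{\gamma L^6}\right)\le N^{-6},
\]
by~\eqref{eq:lambda} with $c$ large. By Pinsker's inequality, their total variation distance is at most $N^{-3}$.

Now pool the points of all cells, order them at random, and keep the first $m$, padding with zeros if necessary. Let $Q$ be the law of the result in the reference experiment. In the experiment for $G$, given the tables, the pooled points are a $\mathrm{Poisson}(\lambda|\mu_G|)$ number of independent draws from $P_G$. Since $\lambda|\mu_G|\ge Nm$, fewer than $m$ points occur with probability at most $e^{-N/8}\le N^{-3}$.
\end{proof}

\begin{theorem}[Uninformative samples]\label{th:blind}
Let $(k,\eps)$ be admissible, and let $\mc H$ be a nonempty family of $(k,g)$-dense DAGs. There is a subfamily $\mc H'$ with $|\mc H'|\ge(1-N^{-2})|\mc H|$ and, for each $G\in\mc H'$, a prior $\Pi_G$ on distributions that are $\eps$-stable for $G$, such that the following hold for all $m\le m_k^-$.
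\begin{enumerate}
\item[(a)] The laws of $m$ samples under the priors $\Pi_G$ are all within $N^{-2}$ of a single law in total variation.
\item[(b)] Draw $G$ uniformly from $\mc H'$, and draw $P\sim\Pi_G$. Any list of at most $\Lambda$ graphs computed from $m$ samples of $P$, possibly with randomization, contains $G$ with probability at most $\Lambda/|\mc H|+2N^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi_G$ be the law of $P_G$ conditioned on $\eps$-stability. Lemmas~\ref{lem:stable} and~\ref{lem:hide} give (a), since $3N^{-3}\le N^{-2}$.

If the sample were drawn from $Q$ independently of $G$, the list would contain $G$ with probability at most $\min\{1,\Lambda/|\mc H'|\}\le\Lambda/|\mc H|+N^{-2}$. By (a), the true probability is at most $N^{-2}$ larger.
\end{proof}

\subsection{The effect of domain expertise}

Following~\cite{WD}, a \emph{partial CI oracle} is a set $S\subseteq T$ of tests whose outcomes are given for free. We also allow $q$ further CI queries of the learner's choice, and prior knowledge that the graph lies in a class $\mc G$.

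If one edge $i\to j$ is removed from a complete DAG, exactly one test becomes d-separated. Indeed, a separating set must contain all other predecessors of $j$, and must avoid all successors of $j$, which are common children. Every test $(\{i,j\},C)$ arises this way, by ordering $C$ first and then $i,j$. Let $T_{\mc G}$ be the set of tests that arise this way from a member of $\mc G$.

\begin{definition}[Regular classes]
A class $\mc G$ is \textbf{regular} if it contains a complete DAG and, in every $G\in\mc G$, every non-adjacent pair is d-separated by a test in $T_{\mc G}$.
\end{definition}

The three settings of~\cite{WD} are regular.
\begin{itemize}
\item For the class of all DAGs, $T_{\mc G}=T$.
\item Under a sparsity prior that bounds separating sets by $R$, the set $T_{\mc G}$ consists of the tests of order at most $R$.
\item For the DAGs containing a known acyclic set of directed edges, take a non-adjacent pair in a member $G$. Add all other forward edges of a topological order. The result is in the class, and its one d-separation also holds in $G$.
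\end{itemize}

\begin{theorem}[The value of CI queries]\label{th:ci}
Let $\mc G$ be regular, let $S\subseteq T$, and let $F_k$ be the set of tests in $T_{\mc G}\setminus S$ of order at least $k$.
\begin{enumerate}
\item[(a)] Confidence $1-\alpha$ is achievable with $m_k^+$ samples and $|F_k|$ queries, all chosen in advance.
\item[(b)] If $(k,\eps)$ is admissible for $g=2$, then every learner with at most $m_k^-$ samples and $q$ adaptive queries has confidence at most
\[
\frac{q+1}{|F_k|+1}+\frac2{N^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), query $F_k$ and apply Proposition~\ref{prop:all}. All tests in $T_{\mc G}$ are then known. By regularity, they give the skeleton and a separating set for each non-adjacent pair.

For (b), let $\mc H$ consist of a complete DAG in $\mc G$ and, for each $t\in F_k$, one DAG $G_t\in\mc G$ whose only d-separation is $t$. These $|F_k|+1$ graphs are $(k,2)$-dense and pairwise inequivalent. On all of them, every test in $S$ has the answer ``dependent''.

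Given the sample and the learner's randomness, run the learner and answer ``dependent'' to every query. List the graph $G_t$ for each queried $t\in F_k$, and also the member of $\mc H$ in the output class, if there is one. Suppose the real run succeeds. Either the true independence was queried in our run, or the two runs coincide. In both cases the true graph is listed. Apply Theorem~\ref{th:blind}(b) with $\Lambda=q+1$.
\end{proof}

With $q=0$, we obtain the value of expertise that is fixed in advance.

\begin{corollary}[The largest unanswered test determines the cost]
Let $\mc G$ be regular, let $k$ be the largest order of a test in $T_{\mc G}\setminus S$, and suppose $(k,\eps)$ is admissible for $g=2$. Without further queries, the number of samples needed for confidence $2/3$ is $\Phi(\ell^k,\eps)$, up to factors polynomial in $N$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:all} answers every test in $T_{\mc G}\setminus S$ with $m_k^+$ samples. Since $|F_k|\ge1$, Theorem~\ref{th:ci}(b) bounds the confidence with $m_k^-$ samples by $1/2+2N^{-2}<2/3$.
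\end{proof}

For example, a sparsity prior with $R\le N-2$ gives $k=R$. Known causal directions leave $k=N-2$ whenever two variables have no known outgoing edge, because those two can be placed last. An oracle that answers every test except one of order $N-2$ also saves at most a polynomial factor.

We now remove all restrictions on the form of the expertise. Define
\[
b_k=\sum_{a=k}^{N-1}\log\sum_{r=k}^{a}\binom ar .
\]

\begin{theorem}[The value of arbitrary advice]\label{th:bits}
Consider the class of all DAGs, and an expert who answers arbitrary yes/no questions.
\begin{enumerate}
\item[(a)] Confidence $1-\alpha$ is achievable with $m_k^+$ samples and $\lceil b_k+(N-k)\log(2N)\rceil$ questions about $G$, all chosen in advance.
\item[(b)] If $(k,\eps)$ is admissible for $g$, then every learner with at most $m_k^-$ samples and $b$ adaptive questions has confidence at most
\[
2^{\,b-(1-1/g)b_k}+\frac2{N^2}.
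\]
This holds even if the expert knows $G$, $P$ and the sample.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), the expert lists the last $N-k$ vertices of a topological order. For each, the expert gives its parent set if that set has at least $k$ members, and otherwise says only that it is smaller. There are at most $(2N)^{N-k}2^{b_k}$ possible messages, and the questions ask for the bits of this message. Any non-adjacent pair is separated by the parents of its later vertex. If there are at least $k$ such parents, the message reveals this separation. Otherwise Proposition~\ref{prop:all} finds it.

For (b), let $\mc H$ consist of the following DAGs with topological order $1,\dots,N$. For $a<k$, vertex $a+1$ has all its predecessors as parents. For $a\ge k$, it omits any set of at most $a-k$ predecessors, none of them congruent to $a+1$ modulo $g$. The residue classes are cliques, so these graphs are $(k,g)$-dense. They have distinct skeletons.

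To count them, let $\mc F$ be the family of subsets of $\{1,\dots,a\}$ of size at most $a-k$. Then $|\mc F|=\sum_{r\ge k}\binom ar$. Vertex $a+1$ may omit predecessors from a set of size $a'=a-\lfloor a/g\rfloor$. Its number of choices, $f_a$, is therefore the size of the trace of $\mc F$ on any $a'$ points.

Shearer's lemma~\cite{CGFS} states that if a collection of sets covers every point $a'$ times, then $|\mc F|^{a'}$ is at most the product of the sizes of the traces on these sets. Applied to the $a$ cyclic intervals of length $a'$, it gives $f_a\ge|\mc F|^{a'/a}\ge|\mc F|^{1-1/g}$. Hence $\log|\mc H|\ge(1-1/g)b_k$.

Given the sample and its own randomness, the learner has at most $2^b$ possible outputs, one for each sequence of answers. Each output class contains at most one member of $\mc H$. Apply Theorem~\ref{th:blind}(b) with $\Lambda=2^b$.
\end{proof}

\subsection{Bounded in-degree}

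For sparse graphs, the same trade-off holds with the in-degree in place of the number of variables. For $k<d<N$, let
\[
\tau_k=\binom{d+1}2\sum_{r=k}^{d-1}\binom{d-1}r
\]
be the number of tests of order at least $k$ on $d+1$ variables.

\begin{theorem}[The value of CI queries in sparse graphs]\label{th:sparse}
Consider the class of DAGs with in-degree at most $d$.
\begin{enumerate}
\item[(a)] Confidence $1-\alpha$ is achievable with $m_k^+$ samples and $N^2+2N\tau_k$ adaptive CI queries.
\item[(b)] Suppose $\ell^{-3k/8}\le2\eps\le(d+1)^{-c}$, where $c=c(\ell,2)$. No learner achieves confidence $2/3$ with at most $(d+1)^{-c}\Phi(\ell^k,2\eps)$ samples and at most $\lfloor N/(d+1)\rfloor\tau_k/16$ adaptive CI queries.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We eliminate vertices recursively, as in~\cite{MAGK}. Tests of order below $k$ are answered from the data, and the rest by queries. We work on the event that the data answers are all correct; otherwise the learner may halt when its budget runs out.

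Maintain a set $Y$, initially $V$, such that the independencies among $X_Y$ are exactly the d-separations of $G[Y]$. Let $B(v)$ be the set of parents, children and co-parents of $v$ in $G[Y]$. A vertex $u$ lies in $B(v)$ exactly when $X_u$ and $X_v$ are dependent given the rest of $Y$. So $\binom N2$ tests determine these sets initially.

Call $v$ \emph{terminal} if $|B(v)|\le d$ and every test within $B(v)\cup\{v\}$ that involves $v$, in the pair or in the conditioning set, shows dependence. Every sink of $G[Y]$ is terminal. Conversely, a terminal vertex $v$ has two properties.

First, every $u\in B(v)$ is adjacent to $v$. Otherwise, restrict the graph to $u$, $v$ and their ancestors. There $u$ and $v$ have no common child. The neighbors of $v$ in the moral graph then form a subset of $B(v)\setminus\{u\}$ that separates them, a contradiction.

Second, any two non-adjacent neighbors $u,u'$ of $v$ are both parents of $v$. Otherwise the later one in a topological order, say $u'$, is a child of $v$. Then $\pa(u')$ separates $u'$ from $u$, contains $v$, and lies in $B(v)\cup\{v\}$, again a contradiction.

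By these properties, directing all edges at $v$ toward $v$ preserves acyclicity, the skeleton and the v-structures. Thus $G[Y]$ is equivalent to $G[Y\setminus\{v\}]$ with $v$ added as a sink with parents $B(v)$. Record these parents and delete $v$, which preserves the invariant. By induction, the recorded graph is equivalent to $G$.

Deleting $v$ changes the moral graph on the other vertices only within $B(v)$. So $\binom d2\le\tau_k$ tests update the sets $B(\cdot)$. These sets only shrink. All tests ever used to check whether a given vertex is terminal therefore lie within one set of at most $d+1$ variables, and cost at most $\tau_k$ queries. This gives the stated total.

(b) Form $\lfloor N/(d+1)\rfloor$ groups of $d+1$ variables, and make any remaining variables constant. Independently in each group, draw a graph and a $2\eps$-stable distribution as in Theorem~\ref{th:blind}(b). Use the family from the proof of Theorem~\ref{th:ci}(b), for all DAGs on the group and $S=\emptyset$.

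The product distribution is $\eps$-stable for the disjoint union of the graphs. To see this, fix a d-connected test, and let $P$ be the law of those of its variables that lie in the group of the tested pair. Fixing the other conditioning variables turns any conditionally independent law into a nonnegative multiple of a conditionally independent law $P'$. For $\theta\ge0$ we have $|1-\theta|\le\|P-\theta P'\|_1$, and so $\|P-\theta P'\|_1\ge\frac12\|P-P'\|_1$. Averaging over the fixed values shows that $\Delta_t$ falls by at most a factor of two.

Some group contains the tested pair of at most $\tau_k/16$ queries in expectation. It receives more than $\tau_k/4$ such queries with probability at most $1/4$. Simulate all the other groups, and stop if this number is exceeded. This gives a learner for one group with at most $\tau_k/4$ queries. The proof of Theorem~\ref{th:ci}(b) bounds its average success probability. The original learner therefore succeeds with probability at most
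\[
\frac14+\frac{\tau_k/4+1}{\tau_k+1}+\frac2{(d+1)^2}<\frac23,
\]
since the hypothesis forces $d$ to be large.
\end{proof}

\section{Evaluation of the Rates}\label{sec:rates}

We now express the bounds for general DAGs as exchange rates. Let
\[
I(\beta)=\int_\beta^1x\,h\big(\max\{\beta/x,1/2\}\big)\,dx .
\]
This function decreases strictly from $I(0)=1/2$ to $I(1)=0$. Integration gives
\[
2I(\beta)=\begin{cases}
1-\beta^2\log e&\text{if }\beta\le1/2,\\
-\beta(2-\beta)\log\beta-(1-\beta)^2\log(1-\beta)-\beta(1-\beta)\log e&\text{if }\beta\ge1/2.
\end{cases}
\]

\begin{corollary}[Exchange rates]\label{cor:curves}
Let $N\to\infty$ with $2^{-o(N)}\le\eps\le N^{-c(\ell,2)}$. Let $m^*$ be the least number of samples that achieves confidence $2/3$ on the class of all DAGs.
\begin{enumerate}
\item[(a)] With $\lfloor2^{h(\beta)N}\rfloor$ CI queries, where $1/2<\beta\le1$, we have $m^*=\ell^{(6\beta/7+o(1))N}$.
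\item[(b)] With $\lfloor\theta|T|\rfloor$ CI queries, where $0<\theta<2/3$, we have $m^*=\ell^{(3/7+o(1))N}$.
\item[(c)] Suppose also that $\eps=N^{-\omega(1)}$. With $\lfloor I(\beta)N^2\rfloor$ arbitrary yes/no questions, where $0<\beta\le1$, we have $m^*=\ell^{(6\beta/7+o(1))N}$.
\end{enumerate}
Each statement holds whether the questions are adaptive or fixed in advance.
\end{corollary}

\begin{proof}
Fix $\beta'\in(0,1)$ and put $k=\lfloor\beta'N\rfloor$. For large $N$, the pair $(k,\eps)$ is admissible for $g=2$, and in (c) it is admissible for every fixed $g$. Both $m_k^+$ and $m_k^-$ equal $\ell^{(6\beta'/7+o(1))N}$.

We have $|F_k|=\binom N2\sum_{r\ge k}\binom{N-2}r$. By the entropy estimate for binomial sums, this is $2^{(h(\beta')+o(1))N}$ if $\beta'>1/2$, and $(1-o(1))|T|$ if $\beta'<1/2$. The same estimate gives $b_k=(I(\beta')+o(1))N^2$.

Read $\beta=1/2$ in (b). For the upper bounds, apply Theorems~\ref{th:ci}(a) and~\ref{th:bits}(a) with $\beta'$ slightly above $\beta$. If $\beta=1$, use Proposition~\ref{prop:all} alone. For the lower bounds, apply Theorems~\ref{th:ci}(b) and~\ref{th:bits}(b) with $\beta'$ slightly below $\beta$. In (c), choose $g$ so that $(1-1/g)I(\beta')>I(\beta)$. Finally, let $\beta'\to\beta$.
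\end{proof}

Table~\ref{tab:rates} evaluates these formulas. By part (b), an analyst who may learn the outcomes of half of all CI tests, chosen adaptively, still needs the square root of the original sample size.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$\beta$&Samples&CI queries&Arbitrary questions\\
\midrule
$1$&$\ell^{0.857N}$&$0$&$0$\\
$0.9$&$\ell^{0.771N}$&$2^{0.469N}$&$0.027N^2$\\
$0.75$&$\ell^{0.643N}$&$2^{0.811N}$&$0.122N^2$\\
$0.5$&$\ell^{0.429N}$&$2^{N}$&$0.320N^2$\\
\bottomrule
\end{tabular}
\caption{Expertise of either kind needed for a given sample size, to leading order.}
\label{tab:rates}
\end{table}

\section{Closing Remarks}\label{sec:closing}

We have determined the worst-case value of domain expertise in causal discovery, both for the partial CI oracles of~\cite{WD} and for advice of any form. The optimal division of labor is the same in both models. With $m$ samples and a subexponential margin, the data settle the tests of order up to about $\frac76\log_\ell m$, and the expert must resolve what those tests leave open. No other use of the sample improves the rates.

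The lower bounds hold in the range~\eqref{eq:admissible}, and we have not optimized their polynomial factors. They are also worst-case statements about unrestricted conditional probability tables. Under parametric assumptions on the mechanisms, a sample may guide the choice of questions far more effectively, and the exchange rate in such models remains to be found.

\begin{thebibliography}{99}

\bibitem{CDKS} C.~L. Canonne, I.~Diakonikolas, D.~M. Kane and A.~Stewart. Testing conditional independence of discrete distributions. \emph{STOC}, 2018. arXiv:1711.11560.

\bibitem{CGB} D.~Choo, T.~Gouleakis and A.~Bhattacharyya. Active causal structure learning with advice. arXiv:2305.19588, 2023.

\bibitem{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43:23--37, 1986.

\bibitem{CGK} A.~C. Constantinou, Z.~Guo and N.~K. Kitson. The impact of prior knowledge on causal structure learning. arXiv:2102.00473, 2021.

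\bibitem{FZU} M.~Franquesa Mon\'es, J.~Zhang and C.~Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

\bibitem{GWA} M.~Gao, Y.~Wang and B.~Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

\bibitem{GP} D.~Geiger and J.~Pearl. On the logic of causal models. \emph{Machine Intelligence and Pattern Recognition}, 9:3--14, 1990.

\bibitem{GH} A.~Ghoshal and J.~Honorio. Information-theoretic limits of Bayesian network structure learning. arXiv:1601.07460, 2016.

\bibitem{G2G} S.~Hiremath et al. From Guess2Graph: when and how can unreliable experts safely boost causal discovery in finite samples? arXiv:2510.14488, 2025.

\bibitem{KC} N.~K. Kitson and A.~C. Constantinou. Causal discovery using dynamically requested knowledge. arXiv:2310.11154, 2023.

\bibitem{Koc} M.~Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. arXiv:2301.09028, 2023.

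\bibitem{LDLL} S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 20:491--505, 1990.

\bibitem{MAGK} E.~Mokhtarian, S.~Akbari, A.~Ghassami and N.~Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.

\bibitem{Pearl} J.~Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.

\bibitem{WD} S.~Wadhwa and R.~Dong. On the sample complexity of causal discovery and the value of domain expertise. arXiv:2102.03274, 2021.

\bibitem{WL} M.~Wien\"obst and M.~Li\'skiewicz. Recovering causal structures from low-order conditional independencies. arXiv:2010.02675, 2020.

\bibitem{ZSU} J.~Zhang, K.~Shiragur and C.~Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

\end{thebibliography}
\end{document}
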